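# Without a Trace: The Minimax Risk of Kernel Regression for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for kernel regression are usually expressed through the effective dimension, but they are known to be minimax only when the eigenvalues decay regularly. We determine the minimax risk, up to universal constants, for every sequence of eigenvalue bounds $\mu_1\ge\mu_2\ge\cdots$. Labels are bounded, the target has norm at most one, and the design is unknown and otherwise arbitrary. Until it reaches the trivial level $\min(1,\mu_1)$, the risk from $n$ examples is of the order of the solution to $\sum_j\min(\mu_j,\epsilon)^2=n\epsilon^3$. The classical equation $\sum_j\min(\mu_j,\epsilon)=n\epsilon^2$ gives instead the risk of the best shrinkage rule, a family that contains ridge regression, gradient descent and principal component regression. We also determine the minimax risk for every amount of unlabeled data. For $\mu_j=j^{-a}$, the rate $n^{-a/(a+1)}$ extends from the classical range $a>1$ to $a>1/2$, and no further. The bounds contain no logarithmic factors.

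## 1 Introduction

The difficulty of a kernel regression problem is commonly summarized by the eigenvalues $\mu_j$ of its covariance operator. Local Rademacher complexities and the effective dimension both lead to an error of order $\epsilon$, where

$$\sum_j\min(\mu_j,\epsilon)=n\epsilon^2. \tag{1}$$

The standard lower bounds count only the eigenvalues above $\epsilon$. The two agree when the remaining eigenvalues have a small sum, and minimax theorems therefore assume a decay condition. This leaves open the minimax risk for a general spectrum.

The missing case is typical of high-dimensional data. Many small eigenvalues inflate the diagonal of the Gram matrix, which acts as a ridge penalty that the user did not choose. Under Gaussian-like designs the inflation is nearly constant, and a negative penalty can offset it. Under a general design it varies between examples, and the empirical covariance need not concentrate. It is then unclear whether the trace in (1) is a cost of the problem or a cost of the usual estimators.

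We show that it is a cost of the estimators. The minimax risk is governed by

$$\sum_j\min(\mu_j,\epsilon)^2=n\epsilon^3. \tag{2}$$

Small eigenvalues still matter, but only through their squares, which measure the noise they add off the diagonal.

The upper bound has to overcome two obstacles. The kernel that one would like to use, with its weak directions deflated, depends on the unknown covariance. Moreover, without moment assumptions, a learned representation can be arbitrarily wrong on a small fraction of the inputs. We handle the first by transferring dual coefficients from the deflated kernel to the observed one, and the second by an entropy bound for truncated linear functions.

The paper makes four contributions.

- **The minimax risk for every spectrum.** We prove that (2) gives matching upper and lower bounds, with no assumption on eigenfunctions, leverage or higher moments.
- **The exact order of the cost of shrinkage.** Equation (1) is sharp, for every spectrum, among rules whose norm does not exceed that of minimum-norm least squares.
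- **The value of unlabeled data.** We determine the risk for every pair of labeled and unlabeled sample sizes.
- **An oracle inequality below the effective dimension.** For every distribution with bounded labels, $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$ can be replaced by $\operatorname{tr}\Sigma^2(\Sigma+\lambda)^{-2}$ in the usual risk bound, up to a constant factor.

## 2 Related Work

### 2.1 Spectral Bounds and Minimax Rates

Equation (1) comes from the local complexity of kernel classes [1, 2] and from the effective dimension [3]. Matching lower bounds are known for summable polynomial decay [4, 5] and for regular kernels [6]. Blanchard and Mücke [7] study how far minimax optimality extends beyond polynomial spectra, and establish it under weaker decay conditions. These works treat bounded kernels or fixed designs. Sharp minimax formulas are also available when the design law is given [8, 9]. Here only bounds on its eigenvalues are given.

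### 2.2 Implicit and Negative Regularization

Squared eigenvalues are familiar from variance terms. They appear for ridge regression under a leverage condition and a sample size above the effective dimension [10], and for stochastic gradient descent under fourth-moment conditions and a step size limited by the trace [11]. The trace induces implicit regularization, which can make a negative penalty or an inflated interpolator preferable [12, 13, 14]. Recent work compares shrinkage rules instance by instance [15, 16] and studies negatively shifted gradient descent [17]. This literature analyzes particular estimators, typically for Gaussian designs or independent sub-Gaussian coordinates.

### 2.3 Distribution-Free Regression and Landmark Methods

In dimension $r$, nonlinear predictors attain the rate $r/n$ under any design [18, 19]. Those guarantees measure approximation in $L^2$, whereas we need a truncated distance. Kernel values at sampled landmarks were used as features in [20], and bounded landmark coefficients in [21]. Inner products between two halves of a sample were used for high-dimensional PCA in [22]. Our entropy argument adapts leverage-capping weights [23] and the random avoidance argument behind cut counting [24]. We convert it to risk bounds through offset processes [25].

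## 3 Theory

### 3.1 Problem Setup

Let $(X,Y)$ take values in $\ell_2\times[-1,1]$, with $\mathbb E\|X\|^2<\infty$. For a kernel method, $X$ is the feature vector. Write

$$\Sigma=\mathbb E[XX^\top],\qquad f(x)=\mathbb E[Y\mid X=x],\qquad f_w(x)=\langle w,x\rangle .$$

Norms of functions are taken in $L^2(P_X)$. The symbols $c$, $C$ and $\asymp$ involve only universal constants.

**Definition 1 (Spectral class).** For a sequence $\mu_1\ge\mu_2\ge\cdots\ge0$, the class $\mathcal P(\mu)$ contains all laws for which the $j$th eigenvalue of $\Sigma$ is at most $\mu_j$ for every $j$, and $f=f_w$ for some $\|w\|\le1$.

The sequence need not be summable. A norm bound $R$ is covered by replacing $\mu$ with $R^2\mu$. A learner receives $N$ independent inputs and the labels of the first $n\le N$. The minimax risk is

$$\mathfrak M_{n,N}(\mu)=\inf_{\hat f}\ \sup_{P\in\mathcal P(\mu)}\mathbb E\|\hat f-f\|^2,$$

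where $\hat f$ may be nonlinear and randomized.

**Definition 2 (Critical levels).** Let

$$D_q(\epsilon)=\sum_j\min(1,\mu_j/\epsilon)^q\quad(q=1,2),\qquad D_\infty(\epsilon)=\#\{j:\mu_j>\epsilon\},$$

and let $\epsilon_q(n)=\inf\{\epsilon>0:D_q(\epsilon)\le n\epsilon\}$, with $\inf\emptyset=\infty$. We write $D_q(S,\epsilon)$ when the eigenvalues of an operator $S$ replace $\mu$.

Thus $\epsilon_1$ solves (1), $\epsilon_2$ solves (2), and $\epsilon_\infty\le\epsilon_2\le\epsilon_1$.

### 3.2 The Minimax Risk

**Theorem 1 (Minimax risk for every spectrum).** For every $\mu$ and all $N\ge n\ge1$,

$$\mathfrak M_{n,N}(\mu)\asymp\min\{1,\ \mu_1,\ \epsilon_\infty(n)+\epsilon_2(N)\}.$$

In particular, without unlabeled data,

$$\mathfrak M_{n,n}(\mu)\asymp\min\{1,\ \mu_1,\ \epsilon_2(n)\}.$$

If the learner is also given $P_X$, the minimax risk is of order $\min\{1,\epsilon_\infty(n)\}$.

The term $\epsilon_2(N)$ pays for finding the strong directions, and $\epsilon_\infty(n)$ pays for fitting their coefficients. The upper bound is proved in Appendix C and the lower bound in Appendix D.

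### 3.3 The Limit of Shrinkage

Let $\hat w_0$ be the minimum-norm least-squares solution on the labeled sample.

**Definition 3 (Shrinkage rule).** A shrinkage rule outputs $f_{\hat w}$, possibly clipped to $[-1,1]$, where $\|\hat w\|\le\|\hat w_0\|$.

Examples are ridge regression with a nonnegative penalty, principal component regression, and gradient descent from zero with steps at most the inverse smoothness constant. Their tuning may depend on the data in any way.

**Theorem 2 (Risk of shrinkage).** The smallest worst-case risk over $\mathcal P(\mu)$ among shrinkage rules is of order $\min\{1,\mu_1,\epsilon_1(n)\}$. If the constraint is relaxed to $\|\hat w\|\le K\|\hat w_0\|$ with $K\ge1$, the worst-case risk is still at least $cK^{-2}\min\{1,\mu_1,\epsilon_1(n)\}$.

Hence a sharper analysis of the usual estimators cannot yield Theorem 1. Appendix D.3 contains the proof.

### 3.4 Learning a Subspace without Labels

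Write $[u]$ for $u$ clipped to $[-1,1]$, and define the truncated squared norm

$$\rho(h)=\mathbb E\,[h(X)]^2=\mathbb E\min\{1,h(X)^2\}.$$

Fix $\epsilon>0$ and an integer $r\ge0$. Draw landmarks $x_1,\dots,x_m$ and an independent reference sample of size $m$. Let $\rho'_m$ be the empirical version of $\rho$ on the reference sample. For $\alpha\in\mathbb R^m$, put

$$g_\alpha(x)=\frac1{m\epsilon}\sum_{i=1}^m\alpha_i\langle x_i,x\rangle,\qquad 
\mathcal B=\{\alpha:\|\alpha\|_\infty\le1,\ \|\alpha\|_2^2\le m\epsilon\}.$$

Score a subspace $U\subset\mathbb R^m$ by

$$\hat J(U)=\sup_{\alpha\in\mathcal B}\ \inf_{\beta\in U}\Big\{\rho'_m(g_{\alpha-\beta})+\frac{\|\alpha-\beta\|_2^2}{m}\Big\}.$$

Choose $\hat U$ to minimize $\hat J$, to within $\epsilon$, among subspaces of dimension at most $r$. Set $\hat V=\{g_\beta:\beta\in\hat U\}$. The construction uses only kernel values between distinct sample points.

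**Theorem 3 (Subspace guarantee).** If $\Sigma$ has at most $r$ eigenvalues above $\epsilon$, then

$$\mathbb E\sup_{\|w\|\le1}\ \inf_{g\in\hat V}\rho(f_w-g)\le C\Big(\epsilon+\frac{D_2(\Sigma,\epsilon)}m\Big).$$

One learned subspace thus approximates the whole unit ball. See Appendix C.1 for the proof.

### 3.5 Clipped Least Squares

A function that is small in $\rho$ can be huge on a small set. A union bound over such sets would cost a logarithm. The next result avoids it.

For finitely many weights $\nu_i\ge0$, write $\|u\|_\nu^2=\sum_i\nu_iu_i^2$ and $\rho_\nu(u)=\sum_i\nu_i[u_i]^2$. A *link* is a map $\varphi(u)=(\varphi_i(u_i))_i$ whose components $\varphi_i:\mathbb R\to[-1,1]$ are nondecreasing and 1-Lipschitz.

**Proposition 4 (Entropy of a truncated ball).** Let $V$ be a subspace of dimension at most $r$, let $\varphi$ be a link, and let $t>0$ and $0<\eta\le1$. Suppose that a finite set $\mathcal A\subset\{h\in V:\rho_\nu(h)\le t\}$ satisfies $\|\varphi(h)-\varphi(\tilde h)\|_\nu>\eta\sqrt t$ for all distinct $h,\tilde h\in\mathcal A$. Then

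$$\log|\mathcal A|\le Cr\log(2/\eta).$$

The bound depends on neither $t$ nor the number of coordinates.

Now let $\bar g$ denote $g$ clipped to $[-2,2]$. Given a function space $V$ of dimension at most $r$ and $k$ labeled examples, let $\hat g\in V$ minimize the average of $(\bar g(X_i)-Y_i)^2$ to within $r/k$. Output $\hat f=\bar{\hat g}$.

**Proposition 5 (Regression under truncated approximation).** For every law with $|Y|\le1$,

$$\mathbb E\|\hat f-f\|^2\le C\Big(\inf_{g\in V}\rho(g-f)+\frac rk\Big).$$

Both propositions are proved in Appendix B.

### 3.6 Oracle Inequality

Our learner reserves $k=\lceil n/3\rceil$ labeled examples. It builds $\hat V$ from two groups of $m=\lfloor N/3\rfloor$ other inputs, and then runs clipped least squares on $\hat V$.

**Corollary 6 (Oracle inequality).** Let $N\ge n\ge3$, and suppose that $\Sigma$ has at most $r$ eigenvalues above $\epsilon$. With no assumption on $f$,

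$$\mathbb E\|\hat f-f\|^2\le C\Big(\inf_{\|w\|\le1}\|f-f_w\|^2+\epsilon+\frac rn+\frac{D_2(\Sigma,\epsilon)}N\Big).$$

Consequently, for $N=n$ and all $R,\lambda>0$, a suitably tuned learner satisfies

$$\mathbb E\|\hat f-f\|^2\le C\Big(\inf_{\|w\|\le R}\|f-f_w\|^2+\lambda R^2+\frac{\operatorname{tr}\Sigma^2(\Sigma+\lambda)^{-2}}n\Big).$$

## 4 Worked Examples

### 4.1 Power-Law Spectra

**Setup.** Let $\mu_j=j^{-a}$. For small $\epsilon$, $D_\infty(\epsilon)$ has order $\epsilon^{-1/a}$. For $q=1,2$, the quantity $D_q(\epsilon)$ has the same order if $qa>1$ and is infinite otherwise. Constants here may depend on $a$.

**Consequences.** Table 1 shows two thresholds. Shrinkage rules learn uniformly over the class exactly when $a>1$. Some learner does so exactly when $a>1/2$. For $a\le1/2$, no finite amount of unlabeled data replaces knowledge of the design.

### 4.2 One Spike over a Flat Tail

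**Setup.** Let $\mu_1=1$ be followed by $d$ values equal to $1/d$, where $n\le d\le n^2$. For $1/d\le\epsilon<1$, we have $D_1=1+1/\epsilon$, $D_2=1+1/(d\epsilon^2)$ and $D_\infty=1$.

**Consequences.** At $d=n$, the three rates are $n^{-1/2}$, $n^{-2/3}$ and $n^{-1}$, although the trace is at most two. With $N$ inputs the risk has order $n^{-1}+(Nd)^{-1/3}$. The parametric rate therefore needs order $n^3/d$ inputs, and that many suffice.

*Table 1: Orders of the worst-case risk, from Theorems 1 and 2.*

| Spectrum | Shrinkage rules | All learners, $N=n$ | Known design |
|---|---|---|---|
| $j^{-a}$, $a>1$ | $n^{-a/(a+1)}$ | $n^{-a/(a+1)}$ | $n^{-a/(a+1)}$ |
| $j^{-a}$, $1/2<a\le1$ | $1$ | $n^{-a/(a+1)}$ | $n^{-a/(a+1)}$ |
| $j^{-a}$, $0<a\le1/2$ | $1$ | $1$ | $n^{-a/(a+1)}$ |
| Spike and flat tail | $n^{-1/2}$ | $(nd)^{-1/3}$ | $n^{-1}$ |

## 5 Discussion

### 5.1 Why Squares Appear

Weak directions contribute their trace to the mean of a diagonal Gram entry. They contribute the sum of their squared eigenvalues to the second moment of an off-diagonal entry. A learner can disregard the first contribution. The second is unavoidable, because it hides the signal in the inner products between a test point and the sample. Our lower bound concentrates this noise on a subpopulation of probability about $\epsilon$, where about $N\epsilon$ examples face noise of variance about $D_2(\epsilon)$. Balancing the two gives (2).

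### 5.2 Beyond Squared Loss

Theorem 3 involves no labels, so the same subspace serves other tasks. For binary labels,

$$\Pr(Yg(X)\le0)\le\Pr(Yf_w(X)<1)+\rho(g-f_w).$$

Large-margin classification thus reduces to learning an $r$-dimensional halfspace, at an expected additive cost of $C(\epsilon+D_2(\Sigma,\epsilon)/m)$.

### 5.3 Limitations and Future Work

The result is statistical. Both stages of the learner are nonconvex, and we do not give a polynomial-time implementation. The tuning uses the spectral bounds, and the constant multiplying the approximation error is not one. The lower bounds are worst-case over feature distributions and use inputs of large norm. Fixing a particular kernel, or adding a prescribed bound on $\|X\|$, defines a smaller class whose risk may be lower.

## 6 Conclusion

For every spectrum, three fixed points describe regression with bounded labels. The sum of the truncated eigenvalues governs shrinkage rules. The sum of their squares governs the best learner. The number of large eigenvalues governs a learner who knows the design. The three have the same order under the classical decay conditions and can be far apart otherwise.

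## Appendix A. Notation and Standard Tools

Since $|[u+v]|\le|[u]|+|[v]|$, the square root of each version of $\rho$ satisfies the triangle inequality. The Huber function $\chi(u)=\int_0^u[s]\,ds$ is convex and 1-Lipschitz, and

$$\tfrac12[u]^2\le\chi(u)\le\tfrac12u^2,\qquad \alpha u\le\tfrac12\alpha^2+\chi(u)\quad(|\alpha|\le1). \tag{3}$$

The *head* of a positive operator is the span of its eigenvectors with eigenvalue above $\epsilon$. The *tail* is the orthogonal complement. The variables $s_i$ are independent uniform signs. Approximate minimizers are selected from countable dense families, which makes them measurable.

We use three standard results.

**(F1) Covering [26].** Consider a class of $[-1,1]$-valued functions of pseudo-dimension at most $r$, where $r\ge1$. For every probability measure and $0<\delta\le1$, it can be covered by $(2/\delta)^{Cr}$ balls of $L^2$-radius $\delta$. This applies to $\varphi(V)$ when $\dim V\le r$, because monotone coordinate maps do not increase pseudo-dimension.

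**(F2) Chaining [27, Theorem 8.1.6].** Let $T\subset\mathbb R^m$ contain $0$ and lie in the Euclidean ball of radius $b$. Let $\zeta_i\in[-1,1]$ be independent and centered. With probability at least $1-2e^{-u^2}$,

$$\sup_{a\in T}\langle\zeta,a\rangle\le C\Big(\int_0^b\sqrt{\log\mathcal N(T,\delta)}\,d\delta+bu\Big),$$

where $\mathcal N$ is the Euclidean covering number.

**(F3) Contraction with an offset [28].** For a 1-Lipschitz $\chi$ and arbitrary functions $b$ and $a_i$,

$$\mathbb E\sup_v\Big\{b(v)+\sum_is_i\chi(a_i(v))\Big\}\le\mathbb E\sup_v\Big\{b(v)+\sum_is_ia_i(v)\Big\}.$$

## Appendix B. Truncated Norms and Clipped Least Squares

### B.1 Proof of Proposition 4

Let $H(r,\eta)$ be the supremum of $\log|\mathcal A|$ over all admissible weights, subspaces, links and values of $t$. Then $H(0,\eta)=0$. We prove that, for $r\ge1$,

$$H(r,\eta)\le Cr\log(2/\eta)+H(\lfloor r/2\rfloor,\eta/10). \tag{4}$$

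Iteration gives $H(r,\eta)\le Cr\sum_{j\ge0}2^{-j}\log(2\cdot10^j/\eta)$, which is the claim.

*Step 1: cap the leverage.* Represent each $h\in\mathcal A$ as $h_i=\langle\theta,x_i\rangle$, with fixed $x_i\in\mathbb R^r$. Choose $\gamma>0$ so that $\gamma\|\theta\|^2\le t$ for these finitely many $\theta$. Put $L=r/(48t)$. The function

$$A\mapsto L\sum_i\nu_i\log(1+x_i^\top Ax_i/L)+\gamma\operatorname{tr}A-\log\det A$$

diverges at the boundary of the positive definite cone and at infinity, so it has a minimizer $A$. With $\omega_i=(1+x_i^\top Ax_i/L)^{-1}$, stationarity gives $\sum_i\nu_i\omega_ix_ix_i^\top+\gamma I=A^{-1}$.

Set $z_i=A^{1/2}x_i$ and $G=\gamma A$, and replace each $\theta$ by $A^{-1/2}\theta$. Then $h_i=\langle\theta,z_i\rangle$, and

$$\sum_i\nu_i\omega_iz_iz_i^\top+G=I,\qquad\theta^\top G\theta\le t,\qquad\omega_i\|z_i\|^2=L(1-\omega_i)\le L. \tag{5}$$

Taking traces shows that $\sum_i\nu_i(1-\omega_i)\le r/L=48t$.

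*Step 2: find a common subspace of half the dimension.* Let $k_i$ be independent Poisson variables with means $48\nu_i\omega_i\|z_i\|^2$, and let

$$Q=G+\sum_{i:z_i\ne0}k_i\frac{z_iz_i^\top}{48\|z_i\|^2}.$$

Fix $h\in\mathcal A$ and let $O=\{i:|h_i|>1\}$, so that $\sum_{i\in O}\nu_i\le t$. By (5), all $k_i$ with $i\in O$ vanish with probability at least $e^{-48Lt}=e^{-r}$.

Condition on this event. Then $\mathbb EQ=I-F$, where $F=\sum_{i\in O}\nu_i\omega_iz_iz_i^\top$. Since $0\preceq F\preceq I$, we have $\|F\|_F^2\le\operatorname{tr}F\le r/48$. Independence gives $\mathbb E\|Q-\mathbb EQ\|_F^2\le r/48$. Therefore

$$\mathbb E\|Q-I\|_F^2\le r/24,\qquad\mathbb E\,\theta^\top Q\theta\le t+\sum_{i\notin O}\nu_ih_i^2\le2t.$$

By Markov's inequality, with conditional probability at least $1/3$,

$$\|Q-I\|_F^2\le r/8,\qquad\theta^\top Q\theta\le6t. \tag{6}$$

Averaging over $h$, some realization of $Q$ satisfies (6) on a subset $\mathcal A_1$ of size at least $e^{-r}|\mathcal A|/3$. Fix it.

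Let $U$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/2$. By (6), $\dim U\le r/2$. For $h\in\mathcal A_1$, write $\theta=\theta'+\theta''$ with $\theta'\perp U$ and $\theta''\in U$, and correspondingly $h=h'+h''$. Then $\|\theta'\|^2\le12t$.

*Step 3: cover the other parts.* Cover the possible $\theta'$ by $(C/\eta)^r$ Euclidean balls of radius $\eta\sqrt t/8$. The weights $(1-\omega)\nu$ have total mass at most $48t$. Hence (F1) covers $\varphi(V)$ by $(2/\eta)^{Cr}$ balls of radius $\eta\sqrt t/4$ in $\|\cdot\|_{(1-\omega)\nu}$.

Some $\mathcal A_2\subset\mathcal A_1$, of relative size at least $(2/\eta)^{-Cr}$, lies in a single ball of each cover. Let $\theta_0$ be the center of its Euclidean ball, and define the link $\varphi^0_i(u)=\varphi_i(\langle\theta_0,z_i\rangle+u)$.

For distinct $h,\tilde h\in\mathcal A_2$, splitting $\nu=\omega\nu+(1-\omega)\nu$ gives

$$\|\varphi(h)-\varphi(\tilde h)\|_{\omega\nu}>\tfrac{\sqrt3}2\eta\sqrt t.$$

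By (5), $\|\varphi(h)-\varphi^0(h'')\|_{\omega\nu}\le\|\theta'-\theta_0\|\le\eta\sqrt t/8$. The vectors $\varphi^0(h'')$ are therefore more than $\eta\sqrt t/2$ apart in $\|\cdot\|_{\omega\nu}$. Finally,

$$\rho_{\omega\nu}(h'')\le(\sqrt t+\sqrt{12t})^2\le25t.$$

So the vectors $h''$ form an admissible set with dimension $\lfloor r/2\rfloor$ and parameters $25t$ and $\eta/10$. This proves (4). ∎

### B.2 An Offset Bound

**Lemma 7.** Let $V\subset\mathbb R^m$ have dimension at most $r$, and let $\varphi$ be a link with $\varphi(0)=0$. For independent centered $\zeta_i\in[-1,1]$ and $0<\delta\le1$,

$$\mathbb E\sup_{h\in V}\sum_i\big(\zeta_i\varphi_i(h_i)-\delta[h_i]^2\big)\le C\delta^{-3}r.$$

*Proof.* Assume $r\ge1$. Let $W(t)\ge0$ be the supremum of $\langle\zeta,\varphi(h)\rangle$ over $h\in V$ with $\sum_i[h_i]^2\le t$. Since $|\varphi_i(u)|\le|[u]|$, these vectors $\varphi(h)$ have norm at most $\sqrt t$. Proposition 4 and (F2) give $\mathbb EW(t)^4\le Cr^2t^2$.

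With $t_j=2^jr$, the supremum in the lemma is at most

$$W(r)+\sum_{j\ge1}\big(W(t_j)-\delta t_{j-1}\big)_+ .$$

The first term has mean at most $Cr$. Since $(w-a)_+\le w^4/a^3$, the $j$th summand has mean at most $C\delta^{-3}2^{-j}r$. ∎

### B.3 Comparing Empirical and Population Truncated Norms

Here $\rho_m$ is the empirical version of $\rho$ on $m$ independent points.

**Lemma 8.** For a function space $V$ of dimension at most $r$, there is a random $\Delta\ge0$ with $\mathbb E\Delta\le Cr/m$ such that, on all of $V$,

$$\rho\le2\rho_m+\Delta,\qquad\rho_m\le2\rho+\Delta.$$

*Proof.* Introduce a second sample and use $a'-2a=\frac32(a'-a)-\frac12(a'+a)$. Symmetrization bounds both $\mathbb E\sup_V(\rho-2\rho_m)$ and $\mathbb E\sup_V(\rho_m-2\rho)$ by

$$\frac3m\,\mathbb E\sup_{h\in V}\sum_i\Big(s_i-\frac13\Big)[h(X_i)]^2.$$

Write $[u]^2=2\varphi^+(u)-2\varphi^-(u)$, where $\varphi^+(u)=\frac12[u]^2\mathbf 1_{u>0}$ and $\varphi^-(u)=-\frac12[u]^2\mathbf 1_{u<0}$. Both define links that vanish at zero. Conditionally on the sample, apply Lemma 7 to each, with $\delta=1/12$. Take $\Delta$ to be the larger of the two original suprema. ∎

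**Lemma 9.** Let $\xi_1,\dots,\xi_m$ be independent copies of a square-integrable Hilbert-space vector $\xi$ with second moment $S$. Put $h_v=\langle v,\xi\rangle$. There is a random $\Delta\ge0$ with $\mathbb E\Delta\le CD_1(S,\epsilon)/m$ such that:

(a) for every $v$ in the tail of $S$, $\ \frac1m\sum_i\chi(\langle v,\xi_i\rangle)\le\epsilon\|v\|^2+\Delta$;

(b) for every $v$, $\ \rho(h_v)+\epsilon\|v\|^2+\Delta\asymp\rho_m(h_v)+\epsilon\|v\|^2+\Delta$.

*Proof.* On the tail, (3) gives $\mathbb E\chi(h_v)\le\epsilon\|v\|^2/2$. Thus (a) holds with

$$\Delta'=\sup_{v\in\mathrm{tail}}\Big\{\frac1m\sum_i\chi(\langle v,\xi_i\rangle)-\mathbb E\chi(h_v)-\frac\epsilon2\|v\|^2\Big\}.$$

By symmetrization and (F3),

$$\mathbb E\Delta'\le2\,\mathbb E\sup_{v\in\mathrm{tail}}\Big\{\Big\langle v,\frac1m\sum_is_i\xi_i\Big\rangle-\frac\epsilon4\|v\|^2\Big\}=\frac{2\operatorname{tr}S_{\mathrm{tail}}}{m\epsilon}.$$

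Let $\Delta$ be $\Delta'$ plus the variable of Lemma 8 for the head. Its mean is as claimed, because $D_1(S,\epsilon)$ equals the dimension of the head plus $\operatorname{tr}S_{\mathrm{tail}}/\epsilon$.

For (b), split $v$ into head and tail. The tail part has $\rho\le\epsilon\|v\|^2$ and, by (a) and (3), $\rho_m\le2\epsilon\|v\|^2+2\Delta$. Lemma 8 compares the two norms of the head part. The triangle inequality gives both directions. ∎

### B.4 Proof of Proposition 5

Since $|f|\le1$, every $g$ satisfies, pointwise,

$$|[g-f]|\le|\bar g-f|\le3\,|[g-f]|. \tag{7}$$

Fix $g_0\in V$ and put $h=\hat g-g_0$. Define

$$\zeta_i=\frac{Y_i-f(X_i)}2,\qquad\varphi_i(u)=\frac{\overline{g_0(X_i)+u}-\overline{g_0(X_i)}}4.$$

Given the inputs, these satisfy the hypotheses of Lemma 7. Comparing the empirical losses of $\hat g$ and $g_0$, and using (7), gives

$$\rho_k(\hat g-f)\le9\rho_k(g_0-f)+\frac{16}k\sum_i\zeta_i\varphi_i(h(X_i))+\frac rk.$$

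Also $\rho_k(h)\le2\rho_k(\hat g-f)+2\rho_k(g_0-f)$. Hence

$$\frac12\rho_k(h)\le20\rho_k(g_0-f)+\frac{32}k\sum_i\Big(\zeta_i\varphi_i(h(X_i))-\frac{[h(X_i)]^2}{64}\Big)+\frac{2r}k.$$

Lemma 7 yields $\mathbb E\rho_k(h)\le C(\rho(g_0-f)+r/k)$. Lemma 8 gives the same bound for $\mathbb E\rho(h)$. By (7), $\|\hat f-f\|^2\le18\rho(h)+18\rho(g_0-f)$. Take expectations and then the infimum over $g_0$. ∎

## Appendix C. The Learned Subspace and the Upper Bounds

### C.1 Proof of Theorem 3

Let $\Pi$ project onto the head of $\Sigma$, and let $\Pi^\perp=I-\Pi$. For the analysis only, introduce the deflated features

$$\xi=MX,\qquad\xi_i=Mx_i,\qquad M=\Pi+\Pi^\perp(\Sigma/\epsilon)^{1/2}.$$

The second moment $S$ of $\xi$ keeps the head eigenvalues of $\Sigma$ and replaces each tail eigenvalue $\sigma$ by $\sigma^2/\epsilon$. It has the same head as $\Sigma$, and

$$D_1(S,\epsilon)=D_2(\Sigma,\epsilon).$$

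Let $\Delta_1$ be the variable of Lemma 9 for $\xi_1,\dots,\xi_m$. Put

$$\theta_\alpha=\frac1{m\epsilon}\sum_i\alpha_ix_i,\qquad v_\alpha=M\theta_\alpha .$$

Then $g_\alpha=f_{\theta_\alpha}$, and

$$\Pi\theta_\alpha=\Pi v_\alpha,\qquad\|f_{\Pi^\perp\theta_\alpha}\|^2=\epsilon\|\Pi^\perp v_\alpha\|^2. \tag{8}$$

*Step 1: the landmarks approximate every target.* For $\|w\|\le1$, let $v$ minimize

$$\sum_i\chi(\langle\Pi w-v,\xi_i\rangle)+\frac{m\epsilon}2\|v\|^2.$$

Stationarity gives $v=v_\alpha$ with $\alpha_i=[\langle\Pi w-v,\xi_i\rangle]$. Comparison with the value at $\Pi w$, together with (3), gives

$$\|\alpha\|_2^2+m\epsilon\|v\|^2\le m\epsilon.$$

So $\alpha\in\mathcal B$, $\|v\|\le1$ and $\rho_m(h_{\Pi w-v})\le\epsilon$. Lemma 9(b) gives $\rho(h_{\Pi w-v})\le C(\epsilon+\Delta_1)$. By (8),

$$f_w-g_\alpha=h_{\Pi w-v}+h_{\Pi^\perp v}+f_{\Pi^\perp w}-f_{\Pi^\perp\theta_\alpha},$$

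and each of the last three terms has squared $L^2$ norm at most $\epsilon$. Consequently,

$$\sup_{\|w\|\le1}\ \inf_{\alpha\in\mathcal B}\rho(f_w-g_\alpha)\le C(\epsilon+\Delta_1). \tag{9}$$

*Step 2: every $\alpha\in\mathcal B$ has a small tail.* Put $b=\Pi^\perp v_\alpha$. By (3) and Lemma 9(a),

$$\frac\epsilon2\|b\|^2=\frac1m\sum_i\alpha_i\langle b/2,\xi_i\rangle\le\frac\epsilon2+\frac\epsilon4\|b\|^2+\Delta_1.$$

Hence $\epsilon\|b\|^2\le2\epsilon+4\Delta_1$.

*Step 3: a good subspace exists.* Let $J$ be the score $\hat J$ with $\rho$ in place of $\rho'_m$. Give $\mathbb R^m$ the inner-product norm

$$|\alpha|_*^2=\frac{\|\alpha\|_2^2}m+\epsilon\|\Pi^\perp v_\alpha\|^2.$$

The space $\mathcal K=\{\alpha:\Pi\theta_\alpha=0\}$ has codimension at most $r$. Let $U^*$ be its orthogonal complement in this inner product. For $\alpha\in\mathcal B$, let $\beta$ be its projection onto $U^*$. Then $\alpha-\beta\in\mathcal K$, so (8) and Step 2 give

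$$\|g_{\alpha-\beta}\|^2+\frac{\|\alpha-\beta\|_2^2}m=|\alpha-\beta|_*^2\le|\alpha|_*^2\le3\epsilon+4\Delta_1.$$

Thus $J(U^*)\le3\epsilon+4\Delta_1$.

*Step 4: the reference sample finds one.* Condition on the landmarks, and set $\Psi(x)=(m\epsilon)^{-1/2}(\langle x_i,x\rangle)_{i\le m}$. Its second moment $S'$ has entries $x_i^\top\Sigma x_j/(m\epsilon)$. Splitting $\Sigma$ into head and tail writes $S'$ as the sum of two positive semidefinite matrices, the first of rank at most $\operatorname{rank}\Pi$. Weyl's inequality gives

$$D_1(S',\epsilon)\le\operatorname{rank}\Pi+\frac1{m\epsilon^2}\sum_ix_i^\top\Sigma\Pi^\perp x_i.$$

The right side has mean $D_2(\Sigma,\epsilon)$.

Apply Lemma 9 to $\Psi$ on the reference sample, and call its variable $\Delta_2$. For $v=\alpha/\sqrt{m\epsilon}$, we have $\langle v,\Psi\rangle=g_\alpha$ and $\epsilon\|v\|^2=\|\alpha\|_2^2/m$. Part (b) therefore gives $J(U)+\Delta_2\asymp\hat J(U)+\Delta_2$ for all $U$ simultaneously. By the choice of $\hat U$ and Step 3,

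$$J(\hat U)\le C(\epsilon+\Delta_1+\Delta_2).$$

Combine this with (9) by the triangle inequality. Since $\mathbb E(\Delta_1+\Delta_2)\le CD_2(\Sigma,\epsilon)/m$, the theorem follows. ∎

### C.2 Corollary 6 and the Upper Bound in Theorem 1

The reserved examples are independent of $\hat V$. Apply Proposition 5 given $\hat V$, use $\rho(g-f)\le2\rho(g-f_w)+2\|f_w-f\|^2$, and apply Theorem 3. This proves the first bound of Corollary 6.

For the second, replace $X$ by $RX$ and take $\epsilon=\lambda R^2$ and $r=D_\infty(\Sigma,\lambda)$. Then use

$$r\le D_2(\Sigma,\lambda)\le4\operatorname{tr}\Sigma^2(\Sigma+\lambda)^{-2}.$$

For Theorem 1, the zero predictor has risk at most $\min(1,\mu_1)$. Take any $\epsilon>\epsilon_\infty(n)+\epsilon_2(N)$, and put $r=D_\infty(\epsilon)\le n\epsilon$. If $r=0$, then $\mu_1\le\epsilon$. If $r\ge1$ and $n\le2$, then $\epsilon\ge1/2$. The zero predictor suffices in both cases. Otherwise, Corollary 6 and $D_2(\Sigma,\epsilon)\le D_2(\epsilon)\le N\epsilon$ give risk at most $C\epsilon$.

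If $P_X$ is known, take $\epsilon>\epsilon_\infty(n)$ and apply Proposition 5 to the linear functions on the head of $\Sigma$. Their dimension is at most $n\epsilon$, and their approximation error is at most $\epsilon$. ∎

## Appendix D. Lower Bounds and Shrinkage Rules

In each construction, an example is *active* with probability $p$. Otherwise $(X,Y)=(0,0)$. All the constructions are noiseless.

### D.1 The Cost of Fitting the Coefficients

Let $0<\epsilon<\min\{1,\epsilon_\infty(n)\}$ and $d=\lfloor n\epsilon\rfloor+1$. Then $\mu_d>\epsilon$. Take $p=\epsilon/2$. An active example has $X=\sqrt d\,e_J$ and $Y=\sigma_J$, where $J$ is uniform on $\{1,\dots,d\}$ and $\sigma\in\{\pm1\}^d$. This law belongs to $\mathcal P(\mu)$, with $w=\sigma/\sqrt d$, and its design does not depend on $\sigma$.

Draw $\sigma$ uniformly. Each coordinate is absent from the labeled sample with probability at least $1-np/d\ge1/2$. The expected squared error on an absent coordinate is at least one. So every learner has average risk at least $\epsilon/4$, even if it knows $P_X$. Since $\epsilon_\infty(n)\ge\min(\mu_1,1/n)$,

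$$\mathfrak M_{n,N}(\mu)\ge\tfrac14\min\{1,\epsilon_\infty(n)\}\ge\tfrac14\min(\mu_1,1/n). \tag{10}$$

### D.2 The Cost of Finding the Directions

Let $0<\epsilon<\min\{1,\mu_1,\epsilon_2(N)\}$. We prove a lower bound of $c\epsilon$ even when all $N$ labels are revealed. Together with (10), this completes Theorem 1. If $N\epsilon\le160$, then (10) already suffices, so assume $N\epsilon>160$.

*Construction.* Put $a_j=\min(1,\mu_j/\epsilon)$. Then $a_1=1$ and $\sum_ja_j^2>N\epsilon$. The numbers $b_j=a_{2j+1}$ satisfy $2\sum_jb_j^2>N\epsilon-2$. Choose a finite $d$ with $b_d>0$ and

$$S:=\sum_{j\le d}b_j^2\ge N\epsilon/4\ge40.$$

Let $T=\sum_{j\le d}b_j\ge S$, $B=\operatorname{diag}(b_1,\dots,b_d)$ and $p=\epsilon/16000$. An active input is

$$X=O\big(Y,\ B^{1/2}g,\ \sqrt\tau\,e_J\big)\in\mathbb R^{2d+1}.$$

Here $O$ is orthogonal, $Y$ is a uniform sign, $g\sim N(0,I_d)$, $\tau$ is uniform on $[0,2T]$, and $\Pr(J=j)=b_j/T$. The four random variables are independent.

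The eigenvalues of $\Sigma$ are $p$ times $1,b_1,b_1,\dots,b_d,b_d$, so they are dominated by $\mu$. Also $Y=\langle w,X\rangle$, where $w$ is the first column of $O$. The law therefore belongs to $\mathcal P(\mu)$.

Draw $O$ from Haar measure. Given the unrotated training and test inputs, the law of the rotated ones depends only on their Gram matrix. The prediction at the test input is thus a randomized function of this Gram matrix and the training labels.

*A typical training sample.* Let $m$ be the number of active training examples, and let $y\in\{\pm1\}^m$ be their labels. Since $\mathbb Em\le S/4000$, we have $m\le S/1000$ with probability at least $3/4$. Condition on such an $m$.

Let $L$ be the $m\times d$ matrix with rows $g_i^\top B$. It has full row rank almost surely, because $m\le S\le d$. Put $u=L^\top(LL^\top)^{-1}y$, with $u=0$ if $m=0$.

For $m\ge1$, left rotation invariance shows that $\|u\|^2$ has the law of $m/\Lambda$, where $\Lambda$ is the squared distance of the first row of $L$ from the span of the others. Given the other rows, $\Lambda=g_1^\top BQBg_1$ for a projection $Q$ of corank $m-1$. Since $\|B\|\le1$, its conditional mean is at least $S-m$, and its conditional variance is at most twice that mean. Chebyshev's inequality gives $\Lambda\ge0.4S$ with probability at least $3/4$. Altogether, with probability at least $1/2$,

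$$m\le S/1000,\qquad\|u\|\le1/20. \tag{11}$$

*The test label is hidden.* Fix an unrotated training sample satisfying (11), and consider an active test point. Its index $J$ equals an active training index with probability at most $m/T$.

Define $g'=g+Yu$ and $\tau'=\tau-2Yu^\top Bg'$. When there is no such coincidence, the inner products with the active training inputs are $Yy+Lg=Lg'$, and

$$\|X\|^2=1+g'^\top Bg'+u^\top Bu+\tau'.$$

The test row of the Gram matrix is then a function of $(g',\tau')$ alone.

For either value of $Y$, the law of $(g',\tau')$ is within total variation $\|u\|/2+\|u\|/T$ of the law of $(g,\tau)$. The first term accounts for shifting the Gaussian by $\pm u$. The second accounts for shifting the uniform variable, at a cost of at most $\mathbb E|2u^\top Bg|/(2T)$.

Hence the laws $P_+$ and $P_-$ of the test row under $Y=\pm1$ satisfy

$$\mathrm{TV}(P_+,P_-)\le\frac{2m}T+\|u\|+\frac{2\|u\|}T\le\frac12.$$

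Since $\frac12(z-1)^2+\frac12(z+1)^2\ge1$ for all $z$, every prediction has conditional squared error at least $1-\mathrm{TV}(P_+,P_-)\ge1/2$. The test point is active with probability $p$, and (11) has probability at least $1/2$. The risk averaged over $O$ is therefore at least $p/4$. ∎

### D.3 Proof of Theorem 2

*Upper bound.* The zero predictor is a shrinkage rule. For $\epsilon>\epsilon_1(n)$, let $\hat w=(\hat\Sigma+\epsilon)^{-1}\frac1n\sum_iY_iX_i$, where $\hat\Sigma$ is the empirical second moment. The bias–variance decomposition given the inputs, followed by Jensen's inequality, yields

$$\mathbb E\,(\hat w-w)^\top(\hat\Sigma+\epsilon)(\hat w-w)\le\epsilon+\frac1n\mathbb E\operatorname{tr}\hat\Sigma(\hat\Sigma+\epsilon)^{-1}\le\epsilon+\frac{D_1(\epsilon)}n\le2\epsilon.$$

Lemma 9(b), applied to $X$, gives $\mathbb E\rho(f_{\hat w}-f)\le C\epsilon$. The clipped predictor has risk at most four times this.

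*Lower bound.* Let $0<\epsilon<\min\{1,\mu_1,\epsilon_1(n)\}$. If $n\epsilon\le2$, use (10). Otherwise, take finitely many of the numbers $b_j=\min(1,\mu_{j+1}/\epsilon)$, $j=1,2,\dots$, with sum $T\ge n\epsilon/2$. Put $p=\epsilon/(24K^2)$. An active example is

$$X=(1,\sqrt T\,e_J),\qquad Y=1,\qquad\Pr(J=j)=b_j/T.$$

Its mean has squared norm at most two, and its covariance is at most $\operatorname{diag}(0,b_1,b_2,\dots)$. Hence $\|\Sigma\|\le3p\le\mu_1$. By rank-one interlacing, the $(j+1)$th eigenvalue of $\Sigma$ is at most $pb_j\le\mu_{j+1}$. The label is the first coordinate, so the law belongs to $\mathcal P(\mu)$.

Suppose that $m$ labeled examples are active. Placing weight $T^{-1/2}$ on each observed index $J$ interpolates the sample, so $\|\hat w_0\|^2\le m/T$. With or without clipping, $\|\hat f\|^2\le3pK^2m/T$, while $\|f\|^2=p$. The triangle inequality and Jensen's inequality give

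$$\mathbb E\|\hat f-f\|^2\ge p\Big(1-\sqrt{3K^2np/T}\Big)^2\ge\frac p4=\frac{\epsilon}{96K^2}.\qquad∎$$
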